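# Ensembles of Probabilistic Label Trees for Instance-wise Performance Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic label trees (PLTs) estimate marginal probabilities of labels in problems with very large label sets. Marginals do not determine the optimal prediction for recall@$k$, NDCG@$k$, the instance-wise F-measure, or the Jaccard index. We ask whether the internal nodes of an ensemble of PLTs already contain the missing information. We first show that they do. An ensemble of $N$ suitably randomized trees, trained in the standard way and without knowledge of the metric, can be decoded for all these metrics under arbitrary label dependence. The regret bounds depend only polylogarithmically on the number of labels, apart from the regret of the node classifiers. Next, we find the optimal exponents for the F-measure, the Jaccard index, and recall@$k$. The regret is $N^{-1/2+o(1)}$ if one ensemble must serve all distributions, and $N^{-1+o(1)}$ in expectation over a random ensemble. Learning the trees from data cannot improve the latter rate. Finally, we prove that the commonly used balanced trees are inconsistent for these three metrics, however many of them are combined.

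## 1 Introduction

Tagging and recommendation systems often have to select a few relevant labels from millions of candidates. Probabilistic label trees (Jasinska et al., 2016) make this feasible by placing the $m$ labels in the leaves of a tree. Each node estimates the probability that its subtree contains a relevant label, and the leaves deliver the marginal probabilities. Jasinska-Kobus et al. (2020) prove that PLTs are consistent for precision@$k$ and for macro- and micro-averaged linear-fractional metrics. They leave open how to adapt PLTs to recall@$k$ and NDCG@$k$. Linear-fractional metrics computed separately for each instance are also outside their analysis. For all these metrics, the optimal prediction depends on more than the marginals.

In practice, PLTs are often used in ensembles whose leaf estimates are averaged (Prabhu et al., 2018). With perfect node classifiers, averaging adds nothing, since all trees agree in the leaves. The trees differ, however, in their internal nodes. Suppose that the relevant set is $\{1\}$ or $\{2,3\}$ with equal probability, and compare this with the case in which it is $\{2\}$ or $\{1,3\}$. All marginals equal $1/2$, but the best label for recall@1 is 1 in the first case and 2 in the second. A node with labels $\{2,3\}$ separates the two cases, as its probability is $1/2$ in the first and $1$ in the second.

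This leads to the question studied in this paper. *Can an ensemble of ordinary PLTs optimize these metrics if only the prediction rule is changed, and how many trees does it need?*

### 1.1 Main contribution

Below we describe the results together with the earlier work closest to each of them.

#### 1.1.1 Consistency without retraining

We introduce *multiscale ensembles*, in which each tree has one layer of random label groups and the group size varies between trees. A linear function of the node probabilities estimates the expected value of the metric for all predictions at once. With exact node probabilities, the regret is $\mathrm{polylog}(mN)/\sqrt N$. We also bound the effect of errors in the node classifiers.

Existing consistent methods change the training targets to suit the metric. Normalized targets are used for recall@$k$ (Menon et al., 2019) and NDCG (Ravikumar et al., 2011). For the F-measure, marginals are insufficient (Waegeman et al., 2014), and exact methods estimate $m^2+1$ quantities (Dembczyński et al., 2011; Zhang et al., 2020). Exactly calibrated convex surrogates need quadratic dimension for the F-measure and exponential dimension for the Jaccard index (Zhang, 2026a,b). The latter paper also attains Jaccard regret $\epsilon$ with $O(m/\epsilon^2)$ purpose-built MinHash outputs. Our linear rule matches this order, up to logarithms, with a model that does not depend on the metric. Classifiers for random label groups appear in Bloom filter and group testing reductions (Cissé et al., 2013; Ubaru and Mazumdar, 2017), where they serve to recover a sparse label vector.

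#### 1.1.2 The optimal number of trees

Let $m$ lie between $e^{C\sqrt{\ln N}}$ and $e^{N^{o(1)}}$, for a suitable constant $C$, and let the node probabilities be exact. For the F-measure, the Jaccard index, and recall@$k$ with fixed $k$, we obtain the following worst-case rates.

| Ensemble of $N$ trees | Optimal regret | Upper bound | Lower bound |
|---|---|---|---|
| fixed for all distributions | $N^{-1/2+o(1)}$ | Theorem 1 | Theorem 3(ii) |
| random, or chosen for the distribution | $N^{-1+o(1)}$ | Theorem 2 | Theorem 3(i) |

The second rate is the square of the usual rate for averaging $N$ random models.

Our estimators borrow from work on Shapley values. Node probabilities are values of a coverage function, and its Shapley values are the optimal scores for recall@$k$. For this metric, our linear rule combines the integral formula of Owen (1972) with sample reuse (Wang and Jia, 2023). The faster rule is a regression adjustment in the sense of Witter et al. (2025), whose guarantee is stated in terms of the residual of a fitted model. We prove that for coverage functions this residual is always small. We also extend the estimator to non-additive metrics, uniformly over all $2^m$ predictions, and prove lower bounds with matching exponents.

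#### 1.1.3 Balanced trees

Popular implementations split the labels into equal halves. We show that such trees have regret bounded away from zero, even if all of them are used together. Related limitations are known for Shapley values of coverage functions. Balkanski et al. (2017) rule out constant-factor approximation from polynomially many uniformly random sets, and Guo et al. (2026) derive bounds from sets of a few sizes. Our result allows exact values on all sets of all dyadic sizes. The obstruction resembles the periodic fluctuations in probabilistic counting (Flajolet and Martin, 1985).

### 1.2 Organization of the paper

Section 2 states the problem. Section 3 defines multiscale ensembles and two prediction rules, and Section 4 gives their regret bounds. Section 5 contains the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem statement

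An observation $(x,Y)\sim\mathbf P$ consists of an instance $x$ and a set $Y\subseteq[m]$ of relevant labels. A metric assigns a utility $u(h,Y)\in[0,1]$ to a prediction $h$. We mainly work with the *Tversky indices*

$$
u(h,Y)=\frac{|h\cap Y|}{|h\cap Y|+\alpha|h\setminus Y|+\beta|Y\setminus h|},\qquad \alpha,\beta\in(0,1],\quad \alpha+\beta\ge1, \tag{1}
$$

where $h\subseteq[m]$ and $u(\emptyset,\emptyset)=1$. The case $\alpha+\beta=1$ gives the weighted F-measures, and $\alpha=\beta=1$ gives the Jaccard index.

Recall@$k$ is $|h\cap Y|/|Y|$, with $|h|=k$. For a list $h=(j_1,\dots,j_k)$ of distinct labels, NDCG@$k$ is

$$
\frac1{G_{\min(k,|Y|)}}\sum_{r=1}^k\frac{\mathbf 1[j_r\in Y]}{\log_2(1+r)},\qquad G_n=\sum_{r=1}^n\frac1{\log_2(1+r)} .
$$

Both are zero for $Y=\emptyset$.

For a distribution $Q$ of label sets, let $U_Q(h)=\mathbb E_{Y\sim Q}\,u(h,Y)$. When $x$ is fixed, we write $P=\mathbf P(\cdot\mid x)$. The conditional regret of $h$ is $\max_{h'}U_P(h')-U_P(h)$. The regret of a classifier, denoted by $\mathrm{reg}$, is the expectation of its conditional regret over $x$. The letters $c,C$ denote positive constants that depend only on the metric and may change between occurrences.

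For $S\subseteq[m]$, put

$$
z_Y(S)=\mathbf 1[Y\cap S\neq\emptyset],\qquad z_Q(S)=\mathbb E_{Y\sim Q}\,z_Y(S).
$$

Let $\mathcal L_v$ be the set of labels below a node $v$ of a label tree, and let $z_v=z_Y(\mathcal L_v)$. The *node probability* is $\eta_v(x)=z_P(\mathcal L_v)$. A PLT trains in each node a classifier $\hat\eta(x,v)\in[0,1]$ for

$$
\eta(x,v)=\mathbf P(z_v=1\mid z_{\mathrm{pa}(v)}=1,x),
$$

where $\mathrm{pa}(v)$ is the parent of $v$, and $z_{\mathrm{pa}(v)}=1$ for the root. The estimate $\hat\eta_v(x)$ is the product of these outputs on the path from the root to $v$.

A *prediction rule* receives the trees of an ensemble and the probabilities, exact or estimated, of all their nodes at $x$. It may be randomized, but it has no other access to $x$.

## 3 Multiscale ensembles

### 3.1 Training

Let $m,N\ge2$, $L=\ln(mN)$, and $\delta=2L/N$. For $t=1,\dots,N$, define

$$
\sigma_t=-L+t\delta,\qquad p_t=\frac1{1+e^{-\sigma_t}},\qquad q_t=1-p_t .
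$$

Let $b_t$ be the largest power of two not exceeding $1/p_t$, so that $1/2<b_tp_t\le1$.

**Algorithm 1 (multiscale ensemble).** Separately for each $t$, with fresh randomness:

1. Create disjoint *cells* $S_{t1},\dots,S_{tb_t}$. Each label independently falls into any given cell with probability $p_t$, and into no cell with probability $1-b_tp_t$.
2. Build a binary label tree of depth at most $2\lceil\log_2m\rceil$ in which every nonempty cell is the label set of a node.
3. Train a standard PLT on this tree.

Step 2 is always possible: build a complete tree over each nonempty cell, and another one over these cells and the remaining labels. The arrangement above and below the cells is otherwise free and may come from clustering.

### 3.2 Prediction

For a function $g(t,S)$, write

$$
\widehat{\mathsf M}g=\sum_{t=1}^N\frac1{b_t}\sum_{i=1}^{b_t}g(t,S_{ti}),\qquad 
\mathsf Mg=\sum_{t=1}^N\mathbb E_{S\sim p_t}\,g(t,S),
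$$

where $S\sim p$ contains each label independently with probability $p$. Thus $\mathsf Mg=\mathbb E\,\widehat{\mathsf M}g$ for every fixed $g$.

Fix $x$. Let $\hat\eta(t,S_{ti})$ be the estimated probability of the node of cell $S_{ti}$, and let it be zero if the cell is empty. For a Tversky index, set

$$
\gamma=\frac{\alpha+\beta-1}{\beta}\in[0,1],\qquad \xi_t=\frac{q_t^{\gamma}-q_t}{p_t}\in[0,1].
$$

For $h\ne\emptyset$, define the weights

$$
W_h(t,S)=\mathbf 1\big[|h|p_t\le L/\alpha\big]\,\frac{q_t^{(1/\beta-1)|h|}}{\beta}\sum_{j\in h}\big(\mathbf 1[j\in S]-p_t\big)\,\xi_t^{|(S\cap h)\setminus\{j\}|},
$$

with $0^0=1$. They satisfy

$$
|W_h(t,S)|\le C\big(|S\cap h|+|h|p_t\big)\,\mathbf 1\big[|h|p_t\le L/\alpha\big]. \tag{2}
$$

The **linear rule** predicts a maximizer of

$$
\widehat U(h)=\delta\,\widehat{\mathsf M}(W_h\hat\eta). \tag{3}
$$

The **corrected rule** uses two independently built multiscale ensembles, the second marked by primes. It fits a joint label distribution to the first and corrects the fit with the second:

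$$
\widehat P\in\arg\min_Q\widehat{\mathsf M}(z_Q-\hat\eta)^2,\qquad 
\widetilde U(h)=U_{\widehat P}(h)+\delta\,\widehat{\mathsf M}'\big(W_h(\hat\eta'-z_{\widehat P})\big). \tag{4}
$$

It predicts a maximizer of $\widetilde U$. Both rules score $h=\emptyset$ by one minus the average estimate in the roots.

### 3.3 Computational complexity

A training example is used in $O(1+|Y|\log m)$ nodes of each tree, the same bound as for a balanced PLT.

For F-measures we have $\xi_t=1$, so $\widehat U(h)$ is additive over the labels of $h$ once $|h|$ is fixed. It can then be maximized by sorting for each size, as in Dembczyński et al. (2011), in time $O(m^2(N+\log m))$. For recall@$k$ and NDCG@$k$, the linear scores of Section 4.3 take time $O(mN)$ once their weights are precomputed.

We make no efficiency claim for the Jaccard index, whose maximization is NP-hard even for an explicitly given distribution (Chierichetti et al., 2010). Nor do we know how to compute (4) in polynomial time. The corrected rule serves to determine how much information an ensemble contains.

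## 4 Statistical analysis of multiscale ensembles

We first relate errors in node probabilities to the training loss, and then explain why the weights $W_h$ recover the metric. The regret bounds follow.

### 4.1 Estimation error and bias

Let $\varepsilon_t(x)=\max_v|\hat\eta_v(x)-\eta_v(x)|$, with the maximum over the nodes of tree $t$. Let $\varepsilon(x)^2$ be the average of $\varepsilon_t(x)^2$ over all trees in use.

We assume that the nodes are trained with a $\lambda$-strongly proper composite loss (Agarwal, 2014), such as the logistic loss. The conditional surrogate regret $\mathrm{reg}_v(x)$ of node $v$ then satisfies

$$
(\eta(x,v)-\hat\eta(x,v))^2\le(2/\lambda)\,\mathrm{reg}_v(x).
$$

Let $R$ be the average over the trees of

$$
\sum_v\mathbf P(z_{\mathrm{pa}(v)}=1)\,\mathbb E\big[\mathrm{reg}_v(x)\mid z_{\mathrm{pa}(v)}=1\big].
$$

This sum is the excess risk of one tree under the standard PLT training objective.

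**Lemma 1.** *For multiscale ensembles, $\mathbb E_x\,\varepsilon(x)\le C\sqrt{LR/\lambda}$.*

*Proof.* Lemma 1 of Jasinska-Kobus et al. (2020) states that

$$
|\eta_v(x)-\hat\eta_v(x)|\le\sum_{w}\eta_{\mathrm{pa}(w)}(x)\,|\eta(x,w)-\hat\eta(x,w)|,
$$

where $w$ runs over the path from the root to $v$. A path has at most $CL$ nodes. The Cauchy–Schwarz inequality therefore gives $\varepsilon_t(x)^2\le(CL/\lambda)\sum_w\eta_{\mathrm{pa}(w)}(x)\,\mathrm{reg}_w(x)$, with the sum now over the whole tree. Average over $t$ and $x$, and apply Jensen's inequality. ∎

The next lemma expresses the metric through the events that PLT nodes are trained to predict.

**Lemma 2.** *For all $h\neq\emptyset$ and all $Y$,*

$$
\big|\delta\,\mathsf M(W_hz_Y)-u(h,Y)\big|\le CL/N. \tag{5}
$$

*Proof.* Let $a=|h\cap Y|$ and

$$
D=|Y|+(1/\beta-1)|h|+\gamma(|h|-a).
$$

The denominator of (1) equals $\beta D$. Hence $u(h,Y)=a/(\beta D)$ and $D\ge\alpha|h|$.

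Fix $t$ with $|h|p_t\le L/\alpha$, and drop the index $t$. Every summand of $W_h$ has mean zero under $S\sim p$, so

$$
\mathbb E[W_hz_Y]=-\mathbb E\big[W_h\,\mathbf 1[S\cap Y=\emptyset]\big].
$$

A summand with $j\notin Y$ contributes zero, because its centered factor is independent of the other factors. For $j\in Y$, the centered factor equals $-p$ on the event $S\cap Y=\emptyset$. This event has probability $q^{|Y|}$, and each label of $h\setminus Y$ contributes a factor $q+p\xi=q^\gamma$. Therefore

$$
\mathbb E[W_hz_Y]=\frac a\beta\,p\,q^{D}=:\varphi(\sigma),\qquad\text{where } p=\frac1{1+e^{-\sigma}}.
$$

The claim is now trivial for $a=0$, so let $a\ge1$, which implies $D\ge1$. Since $dp=pq\,d\sigma$,

$$
\int_{\mathbb R}\varphi(\sigma)\,d\sigma=\frac a\beta\int_0^1q^{D-1}\,dq=u(h,Y).
$$

The function $\varphi$ is unimodal and at most $Dp\,e^{-Dp}\le1$. Its Riemann sum $\delta\sum_t\varphi(\sigma_t)$ is thus within $2\delta$ of $\int_{-L}^L\varphi$. As $\varphi(\sigma)\le(m/\beta)e^{-|\sigma|}$, the two tails contribute at most $2/(\beta N)$.

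It remains to account for the indices with $|h|p_t>L/\alpha$, where $W_h$ vanishes. For them $q_t^D\le e^{-L}$, so $\varphi(\sigma_t)\le1/(\beta N)$. Omitting them changes the Riemann sum by at most $\delta/\beta$. ∎

### 4.2 Regret bounds

The first theorem shows that a single draw of the cells works for all learning problems.

**Theorem 1.** *Fix a Tversky index. With probability at least $1-1/N$ over the cells, the linear rule satisfies*

$$
\mathrm{reg}\le C\left(\frac{L^4}{\sqrt N}+L^{5/2}\sqrt{R/\lambda}\right)
$$

*simultaneously for all distributions $\mathbf P$ and all node classifiers.*

The bound requires neither sparsity nor independence of the labels. The regret tends to zero whenever $N/L^8\to\infty$ and $L^5R\to0$. With accurate node classifiers, polylogarithmically many trees suffice for any fixed regret.

If the distribution is fixed before the cells are drawn, the exponent doubles.

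**Theorem 2.** *Fix a Tversky index. For every distribution $\mathbf P$, the corrected rule with $2N$ trees satisfies*

$$
\mathbb E\,\mathrm{reg}\le C\left(\frac{L^6}{N}+L^{5/2}\sqrt{\mathbb ER/\lambda}\right),
$$

*where the expectation is over the construction and training of the ensembles.*

Both proofs are in Appendix A. The idea is that a tree with $b$ cells is sensitive only to label sets of size up to about $bL$, since larger sets hit almost every cell. The logarithm of the number of such sets is about $bL^2$, and the tree supplies $b$ measurements. The factor $b$ therefore cancels at every scale. For Theorem 2, the first ensemble learns the function $z_P$ with root mean squared error about $N^{-1/2}$. The second ensemble only has to integrate the residual, which gains another factor of $N^{-1/2}$.

In both proofs, the node errors enter through a term $CL^2\varepsilon(x)$. One may thus prune the tree search at a threshold $\tau$ and treat smaller estimates as zero, at an additional regret of $CL^2\tau$.

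### 4.3 Recall@$k$ and NDCG@$k$

Expected recall equals $\sum_{j\in h}\phi_j$, where $\phi_j=\mathbb E_{Y\sim P}\big[\mathbf 1[j\in Y]/|Y|\big]$ is the expected Jaccard index of $\{j\}$. We estimate $\phi_j$ by (3) or (4) with $\alpha=\beta=1$, and predict the $k$ labels with the highest scores. The linear score is

$$
\hat\phi_j=\delta\sum_{t=1}^N\frac1{b_t}\sum_{i=1}^{b_t}\big(\mathbf 1[j\in S_{ti}]-p_t\big)\,\hat\eta(t,S_{ti}).
$$

A label scores highly when the cells containing it are more probable than typical cells of the same scale. For NDCG@$k$, the trees are weighted differently, as described in Appendix B.

**Corollary 1.** *Theorems 1 and 2 hold for recall@$k$, with the Jaccard bounds multiplied by $k$. They hold for NDCG@$k$ with the bounds multiplied by $CL^{2k}$.*

For recall@$k$, the conditional regret is at most $2k\max_j|\hat\phi_j-\phi_j|$, and the proofs in Appendix A bound this maximum. The proof for NDCG@$k$ is in Appendix B.

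## 5 Limits of ensembles

We now allow trees of any depth and arity, exact node probabilities, and computationally unbounded prediction rules. In Sections 5.1 and 5.2, the metric is a Tversky index or recall@$k$ with fixed $k<m$. For recall we put $\beta=1$. For a label $a$, define

$$
u_a(Y)=\frac{\mathbf 1[a\in Y]}{1+\beta(|Y|-1)}=\frac{\mathbf 1[a\in Y]}\beta\int_0^1q^{|Y|-2+1/\beta}\,dq\qquad(Y\ne\emptyset). \tag{6}
$$

The following lemma turns uncertainty about the mean of $u_a$ into regret.

**Lemma 3.** *Let $Q^+,Q^-$ be distributions of nonempty sets with $\Gamma=\mathbb E_{Q^+}u_a-\mathbb E_{Q^-}u_a>0$. There are distributions $P^\pm$ with $P^+-P^-=c(Q^+-Q^-)$ such that, for every prediction, its conditional regrets under $P^+$ and $P^-$ sum to at least $c\Gamma/2$.*

*Proof.* Write $\bar Q=(Q^++Q^-)/2$ and $\bar P=(P^++P^-)/2$.

For a Tversky index, take $c=\alpha/8$. Let $P^\pm$ consist of $cQ^\pm$, a mass $r_0$ on $\emptyset$, and a mass $r_1$ on $\{a\}$, where

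$$
r_0+r_1=1-c,\qquad r_0=r_1+c\,\mathbb E_{\bar Q}u_a .
$$

Then $r_1\ge3/8$. Under $\bar P$, the predictions $\emptyset$ and $\{a\}$ have utility $r_0$. Any other prediction has utility at most $r_1/(1+\alpha)+c\le r_1\le r_0$. On the other hand, $U_{P^+}(\{a\})+U_{P^-}(\emptyset)=2r_0+c\Gamma/2$. This gives the claim.

For recall@$k$, take $c=1/(k+2)$. The scores $\phi_j$ sum to one under both $Q^+$ and $Q^-$, so some label $e\neq a$ has $\phi_e(Q^+)\le\phi_e(Q^-)$. Choose a set $E$ of $k+1$ labels containing $a$ and $e$. Let $P^\pm$ consist of $cQ^\pm$ and masses $w-c\,\phi_j(\bar Q)$ on the singletons $\{j\}$, $j\in E$, where $w$ normalizes the total.

We have $w\ge(1-c)/(k+1)=c$. Hence these masses are nonnegative and every prediction has utility at most $kw$ under $\bar P$. Finally,

$$
U_{P^+}(E\setminus\{e\})+U_{P^-}(E\setminus\{a\})\ge2kw+c\Gamma/2. \qquad ∎
$$

If $Q^+$ and $Q^-$ give the same probability to every node of an ensemble, so do $P^+$ and $P^-$. On two equally likely instances with conditional distributions $P^\pm$, every rule then has regret at least $c\Gamma/4$.

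### 5.1 The number of trees

**Theorem 3.** *There is a constant $C$ such that the following hold for $N\ge2$ and $m\ge e^{C\sqrt{\ln N}}$.*

*(i) There is a distribution $\mathbf P$ on which every ensemble of $N$ trees, with every prediction rule, has regret at least $N^{-1}e^{-C\sqrt{\ln N}}$.*

*(ii) For every ensemble of $N$ trees, there is a distribution $\mathbf P$ on which every prediction rule has regret at least $N^{-1/2}e^{-C\sqrt{\ln N}}$.*

In part (i), the distribution is chosen before the ensemble, so the bound covers both random and learned trees. Part (ii) shows that the linear rule has the best exponent available for the uniform guarantee of Theorem 1. The proof, in Appendix C, hides parities of a few labels from all nodes. Part (i) uses one parity per instance, while part (ii) superposes at least $N$ of them.

### 5.2 Balanced trees

Call a tree *balanced* if each internal node either has only leaves as children, or has two children whose label sets differ in size by at most one. This includes the trees produced by balanced 2-means clustering (Prabhu et al., 2018).

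**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $m$, some distribution forces regret at least $c$ on every ensemble of balanced trees, of any size and with any prediction rule.*

Balanced trees only provide nodes of sizes close to $m/2,m/4,m/8,\dots$ In Appendix D we construct two distributions that agree on all sets of these sizes. Allowing other node sizes, as Algorithm 1 does, is thus necessary for consistency. The constant produced by the proof is very small, so the theorem does not imply a large loss in practice.

### 5.3 Subset accuracy

The positive results do not mean that a small ensemble recovers the joint distribution of labels.

**Proposition 1.** *For $u(h,Y)=\mathbf 1[h=Y]$, there is a distribution on which every ensemble of $N$ trees, with every prediction rule, has regret at least $\frac14\big(1-\frac N{m-1}\big)$.*

*Proof.* Let an instance be a uniformly random pair $\{a,e\}$ of labels together with a random sign. For the plus sign, $Y$ is $[m]$ or $[m]\setminus\{a,e\}$, with equal probability. For the minus sign, it is $[m]\setminus\{a\}$ or $[m]\setminus\{e\}$, with equal probability. The two conditional regrets of any prediction sum to at least $1/2$.

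The two functions $z_P$ differ only at $S=\{a,e\}$. At most $m/2$ pairs are label sets of nodes in a given tree. The ensemble therefore distinguishes the signs for at most a fraction $N/(m-1)$ of the pairs. ∎

## 6 Summary

We showed that the internal nodes of an ensemble of PLTs carry enough information about label dependence to optimize recall@$k$, NDCG@$k$, the F-measure, and the Jaccard index. Node training stays unchanged, and the metric can be chosen afterwards. Except for NDCG@$k$, we determined the optimal exponents in the number of trees and proved that balanced trees cannot be consistent.

The results are theoretical, and the logarithmic factors are too large to give numerical guarantees for ensembles of a few trees. It remains open whether the dependence on $m$ can be removed, and whether the rate $N^{-1+o(1)}$ can be attained in polynomial time for recall@$k$ or the F-measure.

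## A Proofs of the results from Section 4.2

### A.1 Concentration over cells

The cells of one tree are dependent. We handle this with an inequality of the type proved by Carlen et al. (2006) for permutations, and include a proof of the version we need.

**Lemma 4.** *If $S_1,\dots,S_b$ are the cells of one tree and $g_1,\dots,g_b$ are positive functions, then*

$$
\mathbb E\prod_ig_i(S_i)\le\prod_i\big(\mathbb E\,g_i(S_i)^2\big)^{1/2}.
$$

*Proof.* First consider a single label that falls into cell $i$ with probability $w_i>0$, where $\sum_iw_i\le1$. Rescale $g_i$ to equal $1$ when the label is absent, and let $r_i$ be its other value. The claim becomes

$$
\Big(1+\sum_iw_i(r_i-1)\Big)^2\le\prod_i\big(1+w_i(r_i^2-1)\big).
$$

For $b=1$ this is Jensen's inequality. For $b>1$, merge the first two cells into one with $w=w_1+w_2$ and $r=(w_1r_1+w_2r_2)/w$. The left side is unchanged. The product of the first two factors on the right exceeds the merged factor by

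$$
\frac{w_1w_2}{w}(r_1-r_2)^2+w_1w_2(r_1^2-1)(r_2^2-1)\ \ge\ w_1w_2(r_1r_2-1)^2\ \ge\ 0 .
$$

Induction on $b$ proves the claim for one label.

For several labels, apply this inequality to one label with the others held fixed. Each $g_i$ is replaced by its $L_2$ norm over the membership of that label in $S_i$. Repeating for all labels gives the result. ∎

A *band* consists of all trees with a common value $b_t=b$. There are at most $CL$ bands. We write $\widehat{\mathsf M}_b$ and $\mathsf M_b$ for the sums restricted to a band. Each has total mass at most $N$.

**Lemma 5.** *Let $|g|\le1$ and $s>0$. With probability at least $1-2e^{-bs}$,*

$$
|\widehat{\mathsf M}_bg-\mathsf M_bg|\le3\sqrt{s\,\mathsf M_bg^2}+8s .
$$

*If $g$ is an indicator, this inequality implies $\mathsf M_bg\le2\widehat{\mathsf M}_bg+25s$ and $\widehat{\mathsf M}_bg\le2\mathsf M_bg+25s$.*

*Proof.* Let $V=\mathsf M_bg^2$, which we may assume positive, and let $|\theta|\le1/4$. Lemma 4, independence of the trees, and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give

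$$
\mathbb E\exp\big(\theta b(\widehat{\mathsf M}_bg-\mathsf M_bg)\big)\le\exp(2\theta^2bV).
$$

For $\theta>0$, a deviation of $2\theta V+s/\theta$ in a given direction thus has probability at most $e^{-bs}$. Choose $\theta=\min\{1/4,\sqrt{s/(2V)}\}$. For indicators, use $g^2=g$ and $3\sqrt{sV}\le V/2+9s/2$. ∎

We repeatedly apply Lemma 5 to a family of $\exp(O(KbL^2))$ functions, for some $K\ge1$, taking $s=CKL^2$. If $C$ is large enough, the failure probability for the whole family is at most $e^{-C'L^2}$, for any prescribed $C'$. This also absorbs union bounds over the bands and over $O(L)$ values of $K$.

### A.2 The linear rule

In band $b$, let $\ell=\lceil2bL\rceil$. Set $\bar z_Y=z_Y$ if $|Y|<\ell$, and $\bar z_Y\equiv1$ otherwise. Let $\bar z_Q=\mathbb E_{Y\sim Q}\bar z_Y$. There are at most $\exp(CbL^2)$ different functions $\bar z_Y$.

**Lemma 6.** *For each band, fix a family $\mathcal G_b$ of $\exp(O(bL^2))$ functions with values in $[-1,1]$. With probability at least $1-1/(2N)$, the following hold in every band.*

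*(a) For all $Q$: $\ (\widehat{\mathsf M}_b+\mathsf M_b)|z_Q-\bar z_Q|\le CL^2$.*

*(b) For all $h\neq\emptyset$ and all $|g|\le1$: $\ \widehat{\mathsf M}_b|W_hg|\le CL\,\widehat{\mathsf M}_b|g|+CL^2$. The same holds for $\mathsf M_b$.*

*(c) For all $h\ne\emptyset$ and all $g\in\mathcal G_b$: $\ |(\widehat{\mathsf M}_b-\mathsf M_b)(W_hg)|\le C\big(L^2\sqrt{\mathsf M_bg^2}+L^3\big)$.*

*Proof.* (a) In band $b$ we have $p_t>1/(2b)$. For $|Y'|=\ell$ it follows that $\mathsf M_b(1-z_{Y'})\le Ne^{-L}\le1$. Lemma 5 and a union bound give $\widehat{\mathsf M}_b(1-z_{Y'})\le CL^2$ for all such $Y'$. Every $Y$ with $|Y|\ge\ell$ contains one of these sets, and then $0\le\bar z_Y-z_Y\le1-z_{Y'}$. Average over $Y\sim Q$.

(b) By (2), $W_h$ vanishes on the band unless $|h|\le2bL/\alpha$. This leaves at most $\exp(CbL^2)$ predictions. Put $r=|S\cap h|$, and split $W_h=W_h^0+W_h^1$ according to whether $r\le6L/\alpha$ or not. Then $|W_h^0|\le CL$ and $|W_h^1|\le C\rho$, where

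$$
\rho(t,S)=r\,\mathbf 1[r>6L/\alpha]\,\mathbf 1\big[|h|p_t\le L/\alpha\big].
$$

If $|h|p_t\le L/\alpha$, the binomial variable $r$ satisfies $\mathbb Ee^r\le e^{2L/\alpha}$. Hence, for every $t$,

$$
\mathbb Ee^{\rho/2}\le1+e^{-3L/\alpha}e^{2L/\alpha}\le1+e^{-L}.
$$

This gives $\mathsf M_b\rho\le2$. By Lemma 4, it also gives $\mathbb E\exp(b\,\widehat{\mathsf M}_b\rho/4)\le(1+e^{-L})^{bN/2}\le e^b$. Markov's inequality and a union bound yield

$$
(\widehat{\mathsf M}_b+\mathsf M_b)|W_h^1|\le CL^2\quad\text{for all }h, \tag{7}
$$

which implies (b).

(c) Apply Lemma 5, with $s=CL^2$, to the functions $W_h^0g/(CL)$. Bound the contribution of $W_h^1$ by (7). ∎

*Proof of Theorem 1.* Work on the event of Lemma 6 with $\mathcal G_b=\{\bar z_Y:Y\subseteq[m]\}$. This event depends only on the cells. For any $P$ and $h\neq\emptyset$,

$$
\widehat U(h)-U_P(h)=\delta\widehat{\mathsf M}\big(W_h(\hat\eta-z_P)\big)+\delta(\widehat{\mathsf M}-\mathsf M)(W_hz_P)+\big[\delta\mathsf M(W_hz_P)-U_P(h)\big].
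$$

We bound the three terms in absolute value. By (b), the first is at most

$$
C\delta\Big(L\sum_t\varepsilon_t(x)+L^3\Big)\le C\big(L^2\varepsilon(x)+L^4/N\big). \tag{8}
$$

For the second, average (c) over $Y\sim P$ to get $|(\widehat{\mathsf M}_b-\mathsf M_b)(W_h\bar z_P)|\le C(L^2\sqrt N+L^3)$. By (a) and (b), replacing $\bar z_P$ with $z_P$ adds at most $CL^3$. Summing over the bands bounds the second term by $C(L^4/\sqrt N+L^5/N)$. The third term is at most $CL/N$ by Lemma 2.

The score of $\emptyset$ has error at most $\varepsilon(x)$. We may assume $N\ge L^2$, since otherwise the theorem is trivial. Then

$$
\max_h|\widehat U(h)-U_P(h)|\le C\big(L^4/\sqrt N+L^2\varepsilon(x)\big).
$$

The conditional regret is at most twice this maximum. Integrate over $x$ and apply Lemma 1. ∎

### A.3 The corrected rule

We first show that distributions which nearly agree on the cells also nearly agree on fresh random sets. The proof uses Maurey's sampling argument in the manner of Schapire et al. (1998).

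**Lemma 7.** *With probability at least $1-1/N$, all distributions $Q,Q'$ satisfy*

$$
\mathsf M(z_Q-z_{Q'})^2\le C\,\widehat{\mathsf M}(z_Q-z_{Q'})^2+CL^5 .
$$

*Proof.* Fix a band and a number $\tau\in[1/N,1]$ of the form $2^{-i}$. Let $K=\lceil32L/\tau^2\rceil$. There are at most $\exp(CKbL^2)$ averages $g'$ of $K$ functions of the form $\bar z_Y-\bar z_{Y'}$. By Lemma 5, with probability at least $1-1/(2N)$,

$$
\mathsf M_b\mathbf 1\big[|g'|>3\tau/4\big]\le2\,\widehat{\mathsf M}_b\mathbf 1\big[|g'|>3\tau/4\big]+CL^3/\tau^2 \tag{9}
$$

holds for all bands, all $\tau$, and all such $g'$. Assume this event and the event of Lemma 6(a).

Let $\bar g=\bar z_Q-\bar z_{Q'}$. Draw $g'$ as an average of $K$ independent terms with $Y\sim Q$ and $Y'\sim Q'$. For each $S$, Hoeffding's inequality gives

$$
\Pr\big(|g'(S)-\bar g(S)|>\tau/4\big)\le2e^{-K\tau^2/32}\le1/N .
$$

Taking the expectation of (9) over $g'$ therefore yields

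$$
\mathsf M_b\mathbf 1\big[|\bar g|>\tau\big]\le2\,\widehat{\mathsf M}_b\mathbf 1\big[|\bar g|>\tau/2\big]+CL^3/\tau^2 .
$$

Multiply by $\tau^2$ and sum over the $O(L)$ values of $\tau$. For $|y|\le1$,

$$
y^2\le\frac4{N^2}+4\sum_\tau\tau^2\,\mathbf 1[|y|>\tau],\qquad\sum_\tau\tau^2\,\mathbf 1[|y|>\tau/2]\le6y^2 .
$$

We obtain $\mathsf M_b\bar g^2\le48\,\widehat{\mathsf M}_b\bar g^2+CL^4$.

Finally, let $g=z_Q-z_{Q'}$. Then $(g-\bar g)^2\le|z_Q-\bar z_Q|+|z_{Q'}-\bar z_{Q'}|$. Lemma 6(a) now gives $\mathsf M_bg^2\le C\,\widehat{\mathsf M}_bg^2+CL^4$. Sum over the bands. ∎

*Proof of Theorem 2.* We may assume $N\ge L^3$. Fix $x$ and put $g=z_P-z_{\widehat P}$. Since $P$ is feasible in (4),

$$
\widehat{\mathsf M}g^2\le4\,\widehat{\mathsf M}(z_P-\hat\eta)^2\le8N\varepsilon(x)^2 .
$$

On the event of Lemma 7 for the first ensemble, we thus have $\mathsf Mg^2\le C(N\varepsilon(x)^2+L^5)$.

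Condition on the first ensemble and its classifiers. The function $g$ is now fixed, and the cells of the second ensemble are independent of it. Apply Lemma 6 to these cells with $\mathcal G_b=\{g\}$. For $h\ne\emptyset$,

$$
\widetilde U(h)-U_P(h)=\delta\widehat{\mathsf M}'\big(W_h(\hat\eta'-z_P)\big)+\delta(\widehat{\mathsf M}'-\mathsf M)(W_hg)+\big[\delta\mathsf M(W_hg)-U_P(h)+U_{\widehat P}(h)\big].
$$

The first term is bounded as in (8). The third is at most $CL/N$ in absolute value, by Lemma 2. By Lemma 6(c) and the Cauchy–Schwarz inequality over the bands, the second is at most

$$
C\delta\big(L^{5/2}\sqrt{\mathsf Mg^2}+L^4\big)\le C\left(\frac{L^{7/2}\varepsilon(x)}{\sqrt N}+\frac{L^6}N\right)
$$

in absolute value. Hence, with probability at least $1-2/N$,

$$
\max_h|\widetilde U(h)-U_P(h)|\le C\big(L^6/N+L^2\varepsilon(x)\big).
$$

On the remaining event, the conditional regret is at most one. Take expectations, integrate over $x$, and use Lemma 1 and Jensen's inequality. ∎

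## B Proof of the result from Section 4.3

For NDCG@$k$, it is optimal to sort the labels by

$$
\nu_j=\frac{P(j\in Y)}{G_k}+\mathbb E_{Y\sim P}\big[\mathbf 1[j\in Y]\,c_{|Y|}\big],
$$

where $c_n=1/G_n-1/G_k\in[0,1]$ for $1\le n<k$, and $c_n=0$ otherwise. Sorting by estimates $\hat\nu_j$ has conditional regret at most $2G_k\max_j|\hat\nu_j-\nu_j|$. Averaging the leaves estimates $P(j\in Y)$ within $\varepsilon(x)$. It remains to estimate the second term.

Let $J=k+\lceil2L\rceil$, and let $e_0,\dots,e_{J-1}$ be the orthonormal Legendre polynomials on $[0,1/2]$. Let $\Phi$ be the linear functional on polynomials with $\Phi(q^{n-1})=c_n$ for $n\ge1$. The polynomial $\pi=\sum_{i<J}\Phi(e_i)e_i$ satisfies

$$
\int_0^{1/2}\pi(q)\,q^{n-1}\,dq=c_n\qquad(1\le n\le J).
$$

On this interval, $|e_i|\le2\sqrt J$. By Markov's inequality for polynomials, each differentiation increases the supremum norm by a factor of at most $4J^2$. The functional $\Phi$ uses only derivatives at zero of order at most $k-2$. Hence $|\pi|$ and $|\pi'|$ are bounded on $[0,1/2]$ by $\Pi=CL^{2k}$. For $n>J$ we have $c_n=0$, while the integral has absolute value at most $\Pi2^{-J}\le\Pi/N$.

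Define

$$
W_{\{j\}}(t,S)=\frac{\pi(q_t)}{\Pi}\,\mathbf 1[q_t\le1/2]\,\big(\mathbf 1[j\in S]-p_t\big).
$$

These weights satisfy (2) with $\alpha=1$. As in Lemma 2,

$$
\mathbb E_{S\sim p}[W_{\{j\}}z_Y]=\mathbf 1[j\in Y]\,\frac{\pi(q)}\Pi\,\mathbf 1[q\le1/2]\,p\,q^{|Y|}.
$$

As a function of $\sigma$, this has total variation at most $C$ and absolute value at most $e^{-|\sigma|}$. Its integral is within $1/N$ of $\mathbf 1[j\in Y]c_{|Y|}/\Pi$. Thus (5) holds for the utility $u(\{j\},Y)=\mathbf 1[j\in Y]c_{|Y|}/\Pi$.

The estimation bounds of Appendix A use the weights only through (2) and (5), so they apply to this utility. Multiplying the estimates by $\Pi$ completes the proof of Corollary 1. ∎

## C Proof of the result from Section 5.1

*Construction.* Set

$$
d=\big\lceil\sqrt{\ln N}+1/\beta\big\rceil\ge2,\qquad n=\big\lceil16\,d\,N^{1/(d-1)}\big\rceil .
$$

Then $2n\le e^{C\sqrt{\ln N}}\le m$, and

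$$
\binom{n-1}{d-1}\ge(n/d)^{d-1}\ge16^{d-1}N\ge8dN. \tag{10}
$$

Consider triples $(A,I,a)$ with $a\in I\subseteq A\subset[2n]$, $|A|=n$, and $|I|=d$. Under the distribution $\mu_A$, the set $Y$ contains all of $[2n]\setminus A$, each label of $A$ independently with probability $1/2$, and nothing else. The parities $\chi_I(Y)=(-1)^{|Y\cap I|-1}$ have mean zero and are orthonormal under $\mu_A$.

*Most parities are hidden.* Given an ensemble, call $(A,I)$ *hidden* if no node $v$ satisfies $I\subseteq\mathcal L_v\cap[2n]\subseteq A$. For a hidden pair and every node $v$,

$$
\mathbb E_{\mu_A}\big[\chi_I(Y)\,z_Y(\mathcal L_v)\big]=0. \tag{11}
$$

Indeed, if $\mathcal L_v$ meets $[2n]\setminus A$, then $z_Y(\mathcal L_v)$ is constant. Otherwise, some label of $I$ lies outside $\mathcal L_v$. Flipping this label changes the sign of $\chi_I$ and preserves $z_Y(\mathcal L_v)$.

Choose the triple uniformly at random. For a fixed set $S\subseteq[2n]$ of size $r$,

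$$
\Pr(I\subseteq S\subseteq A)\le2^{-r}\binom rd\Big/\binom nd\le1\Big/\binom nd .
$$

In one tree, the sets $\mathcal L_v\cap[2n]$ form a laminar family with fewer than $4n$ distinct nonempty members. By (10), the probability that $(A,I)$ is not hidden is at most

$$
4nN\Big/\binom nd=4dN\Big/\binom{n-1}{d-1}\le\frac12 .
$$

*Each parity affects the utility.* The number $\kappa=\mathbb E_{\mu_A}[\chi_Iu_a]$ is the same for all triples. By (6) and independence,

$$
\kappa=\frac1{\beta2^d}\int_0^1q^{n-1+1/\beta}(1-q)^{d-1}\Big(\frac{1+q}2\Big)^{n-d}dq .
$$

Since $(1+q)/2\ge q$ and $d\ge1/\beta$,

$$
\kappa\ge2^{-d}\int_0^1q^{2n}(1-q)^{d-1}\,dq\ge\frac{(d-1)!}{(6n)^d}.
$$

Using $d!\ge(d/e)^d$ and $n\le17dN^{1/(d-1)}$, we conclude that

$$
\kappa\ge d^{-1}(102e)^{-d}N^{-1-1/(d-1)}\ge N^{-1}e^{-C\sqrt{\ln N}}.
$$

*Part (i).* For each triple, apply Lemma 3 to $Q^\pm=(1\pm\chi_I)\mu_A$, for which $\Gamma=2\kappa$. Let an instance be a uniformly random triple and sign, with the corresponding $P^\pm$ as its conditional distribution. This defines $\mathbf P$ without reference to any ensemble. For any ensemble, at least half of the triples are hidden. By (11), no rule can distinguish the two signs of a hidden triple. The regret is therefore at least $c\kappa$.

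*Part (ii).* Fix the ensemble. By averaging and (10), there is a pair $(A,a)$ for which the family

$$
\mathcal I=\{I\ni a:(A,I)\text{ is hidden}\}
$$

has at least $\frac12\binom{n-1}{d-1}\ge N$ members. Let $\chi=\sum_{I\in\mathcal I}\chi_I$, with positive and negative parts $\chi_\pm$. These parts have a common mean $w>0$ under $\mu_A$. Orthonormality gives $w=\frac12\mathbb E|\chi|\le\frac12\sqrt{|\mathcal I|}$.

By (11), the distributions $Q^\pm=\chi_\pm\mu_A/w$ agree on every node. Moreover, $\Gamma=|\mathcal I|\kappa/w\ge2\kappa\sqrt N$. Lemma 3 completes the proof of Theorem 3. ∎

## D Proof of the result from Section 5.2

In a balanced tree, every node other than the root has $|\mathcal L_v|/m\in Z$, where

$$
Z=\big\{\lfloor m2^{-i}\rfloor/m,\ \lceil m2^{-i}\rceil/m:\ 1\le i\le\log_2m\big\}.
$$

The elements with index $i$ lie in $[2^{-i-1},2^{-i+1}]$. Hence $\sum_{\zeta\in Z}\zeta\le4$, and every interval $[y,2y]$ contains at most eight elements of $Z$. Also, $\max Z\le2/3$. Define

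$$
B(s)=\prod_{\zeta\in Z}\frac{s-\zeta}{s+\zeta},\qquad\Psi(s)=\frac{s\,B(s)^2}{(1+s)^2}.
$$

The rational function $\Psi$ vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a real, exponentially decaying function $\psi$ on $[0,\infty)$.

On the imaginary axis, $|B|=1$ and

$$
|B'(\mathrm i\omega)|\le\sum_{\zeta\in Z}\frac{2\zeta}{\omega^2+\zeta^2}\le\frac C{|\omega|}.
$$

The last step sums two geometric series, over $\zeta\le|\omega|$ and over $\zeta>|\omega|$. Thus $|\Psi(\mathrm i\omega)|+|\Psi'(\mathrm i\omega)|\le C/(1+|\omega|)$. Plancherel's theorem and the Cauchy–Schwarz inequality give, uniformly in $m$,

$$
\int_0^\infty(1+y^2)\,\psi(y)^2\,dy\le C,\qquad\int_0^\infty|\psi(y)|\,dy\le C. \tag{12}
$$

Fix a label $a$. Under $Q_y$, let $Y$ contain $a$, and let it contain each other label independently with probability $1-e^{-y/m}$. Then $z_{Q_y}(S)=1$ if $a\in S$, and $z_{Q_y}(S)=1-e^{-y|S|/m}$ otherwise.

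As $\Psi(0)=0$, the positive and negative parts $\psi_\pm$ have a common integral $w\in(0,C]$. Put

$$
Q^\pm=\frac1w\int_0^\infty\psi_\pm(y)\,Q_y\,dy .
$$

Since $\Psi$ vanishes on $Z\cup\{0\}$, these distributions agree on every node of every balanced tree.

It remains to separate the means of $u_a$. By (6), the function $f_m(y)=\mathbb E_{Q_y}u_a\in[0,1]$ equals

$$
f_m(y)=\frac1\beta\int_0^1q^{1/\beta-1}\big(1-(1-q)(1-e^{-y/m})\big)^{m-1}dq .
$$

As $m\to\infty$, it converges pointwise to $f(y)=\beta^{-1}\int_0^1q^{1/\beta-1}e^{-y(1-q)}\,dq$. By (12) and dominated convergence,

$$
\Big|\int\psi\,(f_m-f)\Big|\le C\Big(\int_0^\infty\frac{(f_m(y)-f(y))^2}{1+y^2}\,dy\Big)^{1/2}\longrightarrow0 .
$$

We have $\Psi\ge0$ on $[0,1]$. For $s\in[3/4,1]$, the factor of $B(s)$ indexed by $\zeta$ is at least $e^{-24\zeta}$, so $B(s)\ge e^{-96}$. Consequently, uniformly in $m$,

$$
\int\psi f=\frac1\beta\int_0^1q^{1/\beta-1}\,\Psi(1-q)\,dq\ge c .
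$$

It follows that $\Gamma=w^{-1}\int\psi f_m\ge c$ for all sufficiently large $m$. Lemma 3 completes the proof of Theorem 4. ∎
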